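# Conformal Classification with Adaptive Equalized Coverage at the Optimal Price of Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conformal prediction sets whose coverage is equalized for a group chosen from the calibration data. We first show that the guarantee stated by Zhou and Sesia (2024) can fail. We then give a method that satisfies it under the same exchangeability assumption, for groups defined by any number of attributes. For i.i.d. data, the method behaves with high probability as though its calibration sample had played no part in the selection, and yet it selects better than sample splitting. For minority groups, we determine the exact asymptotic trade-off between selection and calibration accuracy when only some candidates are close to being the worst off. Our method attains this trade-off without knowing how many such candidates there are.

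## 1 Introduction

### 1.1 Fairness, Selection, and the Reuse of Calibration Data

A prediction set that is reliable on average may fail often within a particular group. When the group is known, a separate calibration solves the problem [1, 2]. When there are many candidate groups, one data set must both reveal which group needs protection and calibrate the predictions for it.

These tasks interfere. The group that looks worst owes part of its position to noise, and that noise then enters its calibration. Splitting the sample removes the interference, but makes a disadvantaged group harder to find. This paper determines how much of this cost is unavoidable.

### 1.2 Background on Adaptive Equalized Coverage

Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be exchangeable, with labels in $[L]$. The label $Y_{n+1}$ is unobserved. For a set $A$ of sensitive attributes, $\phi(x,A)$ lists their values at $x$, and $\phi(x,\emptyset)=0$. A selected set $\hat A$ and a prediction set $\hat C$ have *adaptive equalized coverage* if

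$$\mathbb P\big[Y_{n+1}\in\hat C(X_{n+1})\mid\phi(X_{n+1},\hat A)\big]\ge1-\alpha.\tag{1}$$

Zhou and Sesia [3] introduced this notion, and their Theorem 1 asserts it for their method, AFCP. That theorem says nothing about the accuracy of the sets for a realized calibration sample. It also does not say when the right attribute is selected, a question they leave open.

### 1.3 Preview of Our Contributions: The Price of Selection

Theorem 1 of [3] does not hold as stated. In Appendix A1 we construct exchangeable data for which the left-hand side of (1) is zero with positive probability.

We propose Rank-and-Challenge Conformal Prediction (RCCP). It ranks $N$ candidate groups using a fraction $b$ of the data. The remaining data may overturn this ranking, but only by a clear margin, and they are then reused for calibration. RCCP satisfies (1) in finite samples. With high probability, its output also equals the ordinary equalized set for a group that is independent of the reused data, and that is at least as disadvantaged as the group found by sample splitting.

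Suppose at most $N^\gamma$ groups are serious contenders. Measure the selection error relative to the best that is possible when all the data are spent on selection. Sample splitting inflates this error by $1/\sqrt b$. With the same calibration accuracy, RCCP inflates it by only

$$\rho^*(b,\gamma)=\sqrt{1-\gamma(1-b)}+(1-b)\sqrt{\gamma/b}.\tag{2}$$

This is strictly smaller for every $\gamma<1$, and we prove that no method can improve on it. With $N^{o(1)}$ contenders, both tasks can be performed asymptotically as well as if each had the whole sample to itself.

### 1.4 Table of Contents

Section 2 describes RCCP and its finite-sample guarantees. Section 3 establishes its optimality, and Section 4 discusses limitations. The counterexample is in Appendix A1, the other proofs are in Appendix A2, and computation is covered in Appendix A3.

### 1.5 Related Works

Equalized coverage for fixed groups was developed in [1, 2]. It was extended to overlapping groups in [4], with guarantees conditional on the calibration sample in [5]. Xu et al. [6] pursue (1) for groups defined through learned representations. Hegazy et al. [7] select among conformal sets by stable randomized rules, with an adjusted coverage level.

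The closest work besides [3] is that of Jin and Ren [8], whose reference sets give coverage conditional on any symmetric selection. We use their construction, and part (a) of our Theorem 1 is their argument applied to our rule. Their theorem does not address which rule to use or how accurate the resulting sets are. Corollary 1 shows that this matters: once the empirically worst group is selected, no calibration method attains the usual accuracy. Our contributions are the selection rule, parts (b)–(d) of Theorem 1, the trade-off (2), and the counterexample.

Outside conformal inference, Rinaldo et al. [9] compare splitting with full-sample selection in a many-means model. Carving and randomization [10, 11] share information between the two tasks more efficiently. Other works keep the full-sample winner and adjust the inference [12], in some cases adapting to the number of plausible winners [13, 14]. To our knowledge, neither (2) nor a method attaining it has appeared before.

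Our margin rule is inspired by the Ladder of Blum and Hardt [15]. Randomizing a threshold to make an output reproducible is an idea from [16]. Our lower bound combines sparse priors, as in [17], with the fact that a log-convex prior widens a Gaussian posterior [18].

## 2 Method

### 2.1 Attribute Selection by Ranking and Challenging

Fix a nonconformity score $S(x,y)$ and $N\ge2$ candidate groups $G_k=\{x:\phi(x,A_k)=g_k\}$. The groups may overlap. The attribute sets $A_k$ may have any size, including zero.

We measure the bias against $G_k$ by $\theta_k=\mathbb E\,h_k(Z)$, where $h_k$ is a fixed function with values in an interval of length $B$. The main example is

$$h_k(x,y)=\mathbf 1\{x\in G_k\}\,\big(\mathbf 1\{y\notin C_0(x)\}-\alpha\big)/p_k,\tag{3}$$

where the reference predictor $C_0$ and the weights $p_k>0$ come from the training stage. If $p_k=\mathbb P[X\in G_k]$, then $\theta_k$ is the excess miscoverage of $C_0$ in $G_k$.

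Let $\mathcal D_1$ contain the first $n_1\ge1$ observations, and $\mathcal D_2$ the next $n_2=n-n_1\ge1$. Write $\hat\theta^{(l)}_k$ for the average of $h_k$ over $\mathcal D_l$.

> **Algorithm 1: Rank-and-challenge selection.**
> **Input:** $\mathcal D_1$, $\mathcal D_2$, and a margin $w>0$.
> 1. Order the groups as $\pi(1),\dots,\pi(N)$ by decreasing $\hat\theta^{(1)}_k$, breaking ties by index.
> 2. Draw $W$ uniformly from $(w,2w)$, independently of the data.
> 3. Compute $M_j=\max_{i\le j}\hat\theta^{(2)}_{\pi(i)}$ and $J_j=M_j-M_{j-1}$, with $J_1=\infty$.
> 4. Find the largest $\hat\jmath$ such that $J_{\hat\jmath}>W$.
>
> **Output:** $\hat k=\pi(\hat\jmath)$ and $\hat A=A_{\hat k}$.

In words, we select the last group that beats all its predecessors on $\mathcal D_2$ by more than $W$. Sample splitting would always select $\pi(1)$. The rule is useful because the identity of a noisy maximizer is unstable, whereas the value of the maximum is concentrated. Large jumps of $M_j$ therefore occur at nearly deterministic positions.

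### 2.2 Constructing the Prediction Sets

Let $\mathcal I=\{n_1+1,\dots,n+1\}$, and give the test point a placeholder label $y$. For $i\in\mathcal I$, let $\hat k_{y,i}$ be the output of Algorithm 1 when $\mathcal D_2$ is replaced by the points indexed by $\mathcal I\setminus\{i\}$, keeping $\pi$ and $W$ fixed. Following [8], define

$$\mathcal R_y=\big\{i\in\mathcal I:\ \hat k_{y,i}=\hat k,\ \ \phi(X_i,\hat A)=\phi(X_{n+1},\hat A)\big\}.\tag{4}$$

This set always contains $n+1$. Below, $S_i$ is the score of point $i$, computed with the placeholder label when $i=n+1$.

> **Algorithm 2: RCCP.**
> **Input:** $\mathcal D_1$, $\mathcal D_2$, test features $X_{n+1}$, margin $w$, and level $\alpha$.
> 1. Obtain $\hat k$ and $\hat A$ from Algorithm 1.
> 2. For each $y$, compute $\hat u^y=|\{i\in\mathcal R_y:S_i\ge S_{n+1}\}|/|\mathcal R_y|$.
>
> **Output:** $\hat k$, $\hat A$, and $\hat C(X_{n+1})=\{y:\hat u^y>\alpha\}$.

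If we drop the first condition in (4) and replace $\hat A$ by a fixed $A$, we obtain the ordinary equalized set of [2], calibrated on $\mathcal D_2$. We denote it by $\hat C^{\rm eq}(x,A)$.

To state the guarantees, let $\theta^*=\max_k\theta_k$ and $\sigma^2\ge\max_k\operatorname{Var}h_k(Z)$. Define

$$a_l(t)=\sigma\sqrt{\frac{2t}{n_l}}+\frac{Bt}{3n_l},\qquad \kappa=\frac{2\sigma}{\sqrt{n_2}}+\frac{2B\sqrt{\log(eN)}}{n_2},\qquad R=a_1(\log N)+a_2(\log N),$$

$$\epsilon=\min\left\{\frac{4N\kappa}{w},\ \frac{144\,\kappa(R+\kappa)}{w^2}\right\},$$

$$r(s,t)=a_1(t)+\min_{0\le\lambda\le\log N}\max\big\{a_1(t+\lambda),\ a_1(t+\log s)+a_2(\log N-\lambda)+2w\big\}.$$

**Theorem 1.** *The output of Algorithm 2 has the following properties.*

*(a) Suppose $Z_1,\dots,Z_{n+1}$ are exchangeable. For every event $\mathcal E=\{\hat k=k,\ \phi(X_{n+1},A_k)=g\}$ of positive probability,*

$$\mathbb P\big[Y_{n+1}\in\hat C(X_{n+1})\mid\mathcal E\big]\ge1-\alpha.$$

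*In particular, (1) holds. If the scores are almost surely distinct, this probability is at most $1-\alpha+1/\{(n_2+1)\mathbb P[\mathcal E]\}$.*

*Suppose further that the data are i.i.d. and $w\ge\kappa$. Then there is an index $k^\circ$, determined by $\mathcal D_1$, $W$ and the data distribution, and hence independent of $\mathcal D_2$, such that:*

*(b) With probability at least $1-\epsilon$, we have $\hat k=k^\circ$ and $\hat C(x)=\hat C^{\rm eq}(x,A_{k^\circ})$ for all $x$.*

*(c) Always $\theta_{k^\circ}\ge\theta_{\pi(1)}$. If one $\theta_k$ exceeds all the others by at least $a_2(\log N)+2w$, then $k^\circ=k$.*

*(d) Let $s\ge1$, $t>0$ and $r\ge r(s,t)$. If at most $s$ groups satisfy $\theta_k>\theta^*-r$, then $k^\circ$ is one of them with probability at least $1-3e^{-t}$.*

For continuous scores, part (b) says that the miscoverage in the selected group, given the whole calibration sample, follows the usual Beta law [19] up to $\epsilon$ in total variation. This holds however many groups are biased. Parts (c) and (d) give RCCP the kind of selection guarantee that [3] asks for. Note that the algorithm does not use $s$.

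For a fixed list of groups, essentially no splitting is needed. With $n_1=1$ and $w=n^{-1/4}$, a unique worst-off group is found and calibrated on $n-1$ points with probability $1-O(n^{-1/4})$.

## 3 Optimality

### 3.1 Setup and Benchmarks

Fix $\alpha$ and let $n\to\infty$. We consider $N\to\infty$ minority groups, each of probability $p\to0$, with $\log N=o(np)$. Bias is measured by (3) with $p_k=p$. Put

$$\nu=\sqrt{\alpha(1-\alpha)/(np)},\qquad\Lambda=\sqrt{2\log N}.$$

Here $\nu$ is the standard error of the coverage when a known group is calibrated using all $n$ observations.

A *problem* consists of a score, a reference predictor, the groups, and a distribution for the i.i.d. data. Only the distribution is unknown. For $\rho>0$, let $\mathcal P_n(\gamma,\rho)$ contain the problems in which:

- (i) every group has probability $p$, and $S(X,Y)$ has a continuous distribution;
- (ii) $\max_k|\theta_k|\le\{\log N/(np)\}^{1/4}$;
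- (iii) at most $N^\gamma$ groups satisfy $\theta_k>\theta^*-\rho\nu\Lambda$.

Condition (ii) only serves to fix the variance of $h_k$ to first order.

Let $C_k^*(x)=\{y:S(x,y)\le q_k\}$, where $q_k$ is the $(1-\alpha)$-quantile of the score in $G_k$. A *method* is any randomized map from the $n$ observations to an index $\hat k$ and a set-valued function $\hat C$. Its calibration error is

$$\mathrm{Err}=\mathbb P\big[Y\in\hat C(X)\,\triangle\,C^*_{\hat k}(X)\mid X\in G_{\hat k}\big],$$

computed for a fresh $(X,Y)$ with $(\hat k,\hat C)$ held fixed. This random quantity bounds the realized coverage gap, and it also penalizes uninformative sets.

We say that a method *attains* $(\rho,b)$ if, uniformly over $\mathcal P_n(\gamma,\rho)$,

$$\mathbb P\big[\theta_{\hat k}>\theta^*-\rho\nu\Lambda\big]\to1,\tag{5}$$

$$\mathbb P[\mathrm{Err}\le z\nu]\ge2\Phi\big(z\sqrt{1-b}\big)-1-o(1)\quad\text{for every }z>0,\tag{6}$$

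where $\Phi$ is the standard normal distribution function. Requirement (6) asks for the accuracy of calibrating a known group after discarding a fraction $b$ of the data.

We consider two benchmarks. The *splitting* benchmark selects, by any rule, from $\lceil bn\rceil$ observations only. The *greedy* benchmark, in the spirit of AFCP, selects the largest average of $h_k$ over all $n$ observations. It may then calibrate in any way, including that of [8].

### 3.2 The Exact Trade-off

**Theorem 2.** *Let $b,\gamma\in(0,1)$, and define $\rho^*$ by (2).*

*(a) If $\rho>\rho^*(b,\gamma)$, then RCCP with $n_1=\lceil bn\rceil$ and $w=\nu(\log N)^{2/5}$ attains $(\rho,b)$. Moreover, it satisfies (6) without condition (iii).*

*(b) If $\rho<\rho^*(b,\gamma)$, then no method attains $(\rho,b)$.*

The tuning in (a) does not involve $\gamma$, so one procedure is optimal at every sparsity level. Part (b) also covers methods with no coverage guarantee. Finite-sample validity therefore costs nothing to first order.

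### 3.3 Comparison with the Benchmarks

**Corollary 1.** *Let $b,\gamma\in(0,1)$.*

*(a) The splitting benchmark can satisfy (5) only if $\rho\ge b^{-1/2}$, and $b^{-1/2}>\rho^*(b,\gamma)$.*

*(b) For the greedy benchmark and every $z>0$, the infimum of $\mathbb P[\mathrm{Err}\le z\nu]$ over problems satisfying (i) and (ii) tends to zero.*

*(c) Replace $N^\gamma$ in (iii) by a sequence $1\le s_n=N^{o(1)}$. For every $\rho>1$, RCCP attains $(\rho,0)$ if $n_1/n\to0$ slowly enough. No method satisfies (5) with $\rho<1$.*

For example, when $b=\gamma=0.1$, the factor is about $1.85$ for RCCP and $3.16$ for splitting. In the setting of (c), the ratio between the two is unbounded.

## 4 Discussion

Adaptive equalized coverage can be guaranteed in finite samples while the calibration data are reused for selection. The unavoidable cost of this reuse depends on how many groups compete to be the worst off, and it vanishes when they are few.

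Our results have some limitations. We measure bias against a reference predictor fixed in advance, whereas AFCP uses leave-one-out sets. The accuracy guarantees require independent data, although validity does not. The constant (2) is proved optimal only for groups of vanishing probability, and a better constant may be possible for large groups. Finally, our remainder terms in Theorem 2 decay only as powers of $\log N$, and we report no experiments. Choosing $w$ well at moderate sample sizes is a natural next step.

## A1 Review of AFCP and a Counterexample

With a single sensitive attribute, AFCP works as follows. For each placeholder label, it computes the leave-one-out miscoverage indicators of the $n+1$ points. It flags the attribute if a one-sided t-test finds the rate in the worst group to exceed $\alpha$. The reported $\hat A$ contains the attribute if every placeholder flags it, and is empty otherwise.

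The prediction set is the marginal set, united with the group-calibrated set if any placeholder flags the attribute. Each of these sets keeps the labels whose conformal p-value is at least $\alpha$. In this appendix we follow the convention of [3] that small scores are unusual.

**Proposition A1.** *Let $\alpha=0.1$, and run the t-test at level 5%. There are exchangeable data with $n=999$ for which AFCP has $\mathbb P[\hat A=\emptyset]>0$ and*

$$\mathbb P\big[Y_{n+1}\in\hat C(X_{n+1})\mid\phi(X_{n+1},\hat A)=0\big]=0.$$

*Proof.* Take binary labels, and let the score be the probability that the classifier assigns to the label. Switching a label then turns a score $v$ into $1-v$. The attribute takes the values 1 (blue) and 2 (grey). Let the data be a uniformly random ordering of the following 1000 points, with all scores and their complements distinct.

| Type | Color | Count | Score of the true label |
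|---|---|---|---|
| I | blue | 9 | $(0,0.05)$ |
| II | blue | 8 | $(0.45,0.55)$ |
| III | blue | 83 | $(0.95,1)$ |
| IV | grey | 900 | $(0.8,0.9)$ |

The leave-one-out sets miss exactly the 99 lowest scores. With the true labels, 17 of these are blue. Switching the test label changes this count to 16, 17, 18 or 17 for a test point of type I, II, III or IV, respectively. Blue is always the worst group.

The t-statistics for 16, 17 and 18 errors out of 100 are $1.63$, $1.85$ and $2.07$, and the critical value is $1.66$. Thus $\hat A=\emptyset$, or equivalently $\phi(X_{n+1},\hat A)=0$, exactly when the test point has type I. Its true label then has marginal p-value at most $9/1000$ and group p-value at most $9/100$. Both sets exclude it. ∎

The proof in [3] fails at its first inequality, which replaces coverage given $\hat A=\emptyset$ by marginal coverage. Although $\phi(\cdot,\emptyset)$ is constant, the event $\hat A=\emptyset$ carries information about the test point.

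## A2 Mathematical Proofs

### A2.1 Proof of Theorem 1

**Part (a).** Give the test point its true label, and define

$$\mathcal R=\{i\in\mathcal I:\hat k_{Y_{n+1},i}=k,\ \phi(X_i,A_k)=g\},$$

$$\mathcal F=\big\{i\in\mathcal R:|\{i'\in\mathcal R:S_{i'}\ge S_i\}|\le\alpha|\mathcal R|\big\}.$$

Then $\mathcal E=\{n+1\in\mathcal R\}$. On this event $\mathcal R=\mathcal R_{Y_{n+1}}$, so the true label is missed exactly when $n+1\in\mathcal F$.

Considering the lowest score in $\mathcal F$ shows that $|\mathcal F|\le\alpha|\mathcal R|$. Without ties, $|\mathcal F|=\lfloor\alpha|\mathcal R|\rfloor$.

Permuting the points indexed by $\mathcal I$ preserves the law of the data, leaves $\pi$ and $W$ unchanged, and permutes $\mathcal R$ and $\mathcal F$ accordingly. Hence

$$\mathbb P[n+1\in\mathcal F]=\frac{\mathbb E|\mathcal F|}{n_2+1},\qquad\mathbb P[\mathcal E]=\frac{\mathbb E|\mathcal R|}{n_2+1}.$$

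Both bounds follow. Averaging over the events $\mathcal E$ gives (1).

**The index $k^\circ$.** From now on the data are i.i.d. We use Bernstein's inequality and the corresponding maximal inequality [20, Theorem 2.10 and Corollary 2.6]. For $t>0$, either sign, and a nonempty index set $\mathcal K$ not depending on $\mathcal D_l$,

$$\mathbb P\big[\pm(\hat\theta^{(l)}_k-\theta_k)\ge a_l(t)\big]\le e^{-t},\qquad\mathbb E\max_{k\in\mathcal K}(\hat\theta^{(l)}_k-\theta_k)\le a_l(\log|\mathcal K|).\tag{A1}$$

Let $\mu_j=\mathbb E[M_j\mid\mathcal D_1]$ and $\bar J_j=\mu_j-\mu_{j-1}\ge0$, with $\bar J_1=\infty$. Define

$$j^\circ=\max\{j:\bar J_j>W\},\qquad k^\circ=\pi(j^\circ).$$

By Jensen's inequality and (A1),

$$\max_{i\le j}\theta_{\pi(i)}\le\mu_j\le\max_{i\le j}\theta_{\pi(i)}+a_2(\log j).\tag{A2}$$

**Lemma A1.** *For every $j$, $\operatorname{Var}(M_j\mid\mathcal D_1)\le\kappa^2$.*

*Proof.* Condition on $\mathcal D_1$, and let $k'$ be a group attaining $M_j$. Replacing a point $Z_i$ of $\mathcal D_2$ by an independent copy $Z_i'$ gives a value $M_j^{(i)}$ with

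$$(M_j-M_j^{(i)})_+\le|h_{k'}(Z_i)-h_{k'}(Z_i')|/n_2.$$

The Efron–Stein inequality [20, Theorem 3.1] gives

$$\operatorname{Var}M_j\le\sum_i\mathbb E(M_j-M_j^{(i)})_+^2\le\frac{\sigma^2}{n_2}+\frac{B^2}{n_2^2}\,\mathbb E\max_kQ_k,\qquad Q_k=\sum_{i}\frac{(h_k(Z_i)-\theta_k)^2}{B^2}.$$

Each summand of $Q_k$ lies in $[0,1]$, where $e^x\le1+(e-1)x$. Therefore

$$\mathbb E\max_kQ_k\le\log\sum_k\mathbb Ee^{Q_k}\le\log N+(e-1)n_2\sigma^2/B^2.$$

It follows that $\operatorname{Var}M_j\le e\sigma^2/n_2+B^2\log N/n_2^2\le\kappa^2$. ∎

**Lemma A2.** *We have $\theta_{k^\circ}=\max_{i\le j^\circ}\theta_{\pi(i)}$.*

*Proof.* Condition on $\mathcal D_1$ and $W$, and suppose $j=j^\circ\ge2$. The variables $F=M_{j-1}-\mu_{j-1}$ and $F'=\hat\theta^{(2)}_{\pi(j)}-\theta_{\pi(j)}$ are centered, with standard deviations at most $\kappa$. Thus $\mathbb E\max(F,F')=\mathbb E|F-F'|/2\le\kappa$, and

$$\mu_j\le\max\{\mu_{j-1},\theta_{\pi(j)}\}+\kappa.$$

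Since $\mu_j-\mu_{j-1}>W>\kappa$, this forces $\theta_{\pi(j)}>\mu_{j-1}$. Now apply (A2). ∎

**Part (b).** Call $j\ge2$ *ambiguous* if $W$ is within distance $\kappa$ of the interval with endpoints $J_j$ and $\bar J_j$.

Suppose no index is ambiguous. Then $\hat\jmath=j^\circ$. Moreover, replacing one point of $\mathcal D_2$ by any other point moves each $J_j$ by at most $2B/n_2\le\kappa$, so it cannot change the selection. The first condition in (4) then holds for all $i$, $y$ and test features. It therefore suffices to show that an ambiguous index exists with probability at most $\epsilon$.

Condition on $\mathcal D_1$. Since $W$ has density $1/w$, Lemma A1 gives

$$\mathbb P[j\text{ is ambiguous}]\le\frac{\mathbb E|J_j-\bar J_j|+2\kappa}{w}\le\frac{4\kappa}{w}.\tag{A3}$$

A union bound yields the first term in $\epsilon$. For the second we may assume $w\ge8\kappa$, as otherwise it exceeds one. Let $R_1=\mu_N-\mu_1$.

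At most $4R_1/w$ indices $j\ge2$ have $\bar J_j\ge w/4$. By (A3), they contribute at most $16\kappa R_1/w^2$.

None of the other indices is ambiguous if $\max_j|M_j-\mu_j|\le w/4$, because then $\max(J_j,\bar J_j)+\kappa<w$. To control this maximum, cover $[\mu_1,\mu_N]$ by at most $1+8R_1/w$ disjoint intervals of length $w/8$. For each interval, mark the first and last index $j$ whose $\mu_j$ lies in it.

Both $M_j$ and $\mu_j$ are nondecreasing in $j$. A deviation greater than $w/4$ at any index thus implies a deviation greater than $w/8$ at a marked index. By Chebyshev's inequality, this has probability at most

$$2\Big(1+\frac{8R_1}w\Big)\frac{64\kappa^2}{w^2}\le\frac{128\kappa(\kappa+R_1)}{w^2}.$$

The total is at most $144\kappa(R_1+\kappa)/w^2$. It remains to check that $\mathbb ER_1\le R$. We have $\mu_N\le\theta^*+a_2(\log N)$ and $\mu_1=\theta_{\pi(1)}$, while

$$\theta^*-\mathbb E\theta_{\pi(1)}\le\mathbb E\big[\hat\theta^{(1)}_{\pi(1)}-\theta_{\pi(1)}\big]\le a_1(\log N).$$

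**Part (c).** The first claim follows from Lemma A2. For the second, let $k=\pi(j)$. Either $j=1$, or (A2) gives $\bar J_j\ge2w>W$. Hence $j^\circ\ge j$, and Lemma A2 gives $k^\circ=k$.

**Part (d).** Let $\mathcal S=\{k:\theta_k>\theta^*-r\}$, and fix $k^*$ with $\theta_{k^*}=\theta^*$. Let $\lambda$ attain the minimum in $r(s,t)$, and put $c=\theta^*-a_1(t)$. Each of the following events has probability at least $1-e^{-t}$:

1. $\hat\theta^{(1)}_{k^*}\ge c$.
2. Every $k\in\mathcal S$ has $\hat\theta_k^{(1)}\le\theta_k+a_1(t+\log s)$.
3. At most $Ne^{-\lambda}$ indices $k\notin\mathcal S$ have $\hat\theta^{(1)}_k\ge c$.

The first two follow from (A1). For the third, each $k\notin\mathcal S$ has $c-\theta_k\ge a_1(t+\lambda)$. The expected count is thus at most $Ne^{-t-\lambda}$, and Markov's inequality applies.

Suppose all three events hold, and let $j$ be the first position with $\pi(j)\in\mathcal S$. Then $\hat\theta^{(1)}_{\pi(j)}\ge c$. Consequently $j-1\le Ne^{-\lambda}$ and $\theta_{\pi(j)}\ge c-a_1(t+\log s)$. If $j\ge2$, (A2) gives

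$$\bar J_j\ge\big[c-a_1(t+\log s)\big]-\big[\theta^*-r+a_2(\log N-\lambda)\big]\ge2w>W.$$

In all cases $j^\circ\ge j$, so $k^\circ\in\mathcal S$ by Lemma A2. ∎

### A2.2 Proof of Theorem 2(a)

Write $\rho^*=\rho^*(b,\gamma)$ and

$$\rho_0=\rho^*-\sqrt{\gamma/b}=\sqrt{1-\gamma(1-b)}-\sqrt{\gamma b}>0.$$

Expanding the squares gives

$$b(\rho^*)^2+(1-b)\rho_0^2=1.\tag{A4}$$

Since $0<\rho_0<\rho^*$, it follows that $1<\rho^*<b^{-1/2}$.

We have $B=1/p$ and $\mathbb Eh_k^2=\{\alpha(1-\alpha)+(1-2\alpha)\theta_k\}/p$. By (ii), we may take $\sigma^2=(1+o(1))n\nu^2$ uniformly. Also $B\log N/n=o(\nu\Lambda)$. Hence $\kappa=O(\nu)$ and $R=O(\nu\Lambda)$. Thus $w\ge\kappa$ eventually, and $\epsilon=O((\log N)^{-3/10})$.

Choose $t=\sqrt{\log N}$ and $\lambda=b(\rho^*)^2\log N$. By (A4), $\log N-\lambda=(1-b)\rho_0^2\log N$, so

$$\frac{r(N^\gamma,t)}{\nu\Lambda}\le\max\big\{\rho^*,\ \sqrt{\gamma/b}+\rho_0\big\}+o(1)=\rho^*+o(1).$$

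Theorem 1(b) and (d) now give (5).

For (6), Theorem 1(b) lets us replace the output by $k^\circ$ and $\hat C^{\rm eq}(\cdot,A_{k^\circ})$. Given $k^\circ$, the number $m$ of points of $\mathcal D_2$ in $G_{k^\circ}$ is Binomial$(n_2,p)$. With probability tending to one, $m'=\lfloor\alpha(m+1)\rfloor\ge1$.

In this group, the set thresholds the score at the $m'$-th largest of $m$ i.i.d. values. Its miscoverage therefore has the Beta$(m',m+1-m')$ law. Threshold sets are nested, so Err is the distance of this variable from $\alpha$. The central limit theorem for uniform order statistics gives

$$\mathrm{Err}/\nu\Rightarrow|\mathcal N(0,1/(1-b))|.$$

The binomial and Beta laws do not depend on the problem, so the convergence is uniform. This argument did not use (iii). ∎

### A2.3 Proof of Theorem 2(b)

**Lemma A3.** *Let $b,\gamma\in(0,1)$ and $\rho<\rho^*(b,\gamma)$. If a method satisfies (5), then for every $z>0$,*

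$$\limsup_{n\to\infty}\ \inf_{\mathcal P_n(\gamma,\rho)}\mathbb P[\mathrm{Err}\le z\nu]\le2\Phi\big(z\sqrt{1-b}\big)-1.$$

This implies Theorem 2(b). By continuity, $\rho<\rho^*(b',\gamma)$ for some $b'>b$, and the lemma applied with $b'$ contradicts (6).

*Proof.* We construct a prior under which any group that can be recognized as biased still has an uncertain quantile.

**Step 1: a family of problems.** Let $X=(X^{(1)},\dots,X^{(N)},V)$, with binary attributes $X^{(k)}$ and groups $G_k=\{X^{(k)}=1\}$. Let $(V,Y)$ be uniform on $[0,1)\times[L]$. The score $S=(Y-1+V)/L$ is then uniform on $[0,1)$. Put

$$C_0(x)=\{y:S(x,y)\le1-\alpha\},\qquad\psi=\mathbf 1\{S>1-\alpha\}-\alpha,\qquad\beta=\frac{\nu}{\alpha(1-\alpha)}.$$

Note that $\beta\Lambda\to0$. Let $\tau$ be a nonnegative vector with entries $O(\Lambda)$. Under $P_\tau$, the attributes are independent given $(V,Y)$, with

$$P_\tau[X^{(k)}=1\mid V,Y]=p(1+\tau_k\beta\psi).$$

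Each group has probability $p$, and the score has density $1+\tau_k\beta\psi$ in $G_k$. Direct calculation gives

$$\theta_k=\nu\tau_k,\qquad q_k=q(\tau_k):=1-\frac{\alpha}{1+\nu\tau_k/\alpha},\qquad q'=(1+o(1))\nu.$$

Fix $k$, the coordinates $\tau_{-k}$, and a set-valued function $C$. The law of $(X,Y)$ in $G_k$ has density $1+o(1)$ with respect to its law when $\tau_k=0$. Suppose $(k,C)$ has error at most $z\nu$ under two values $\tau_k$ and $\tau_k'$. The triangle inequality for symmetric differences, applied under $\tau_k=0$, gives $|q(\tau_k)-q(\tau_k')|\le(2z+o(1))\nu$. Hence

$$\{\tau_k:\mathrm{Err}\le z\nu\}\text{ lies in an interval of length }2z+o(1).\tag{A5}$$

**Step 2: the likelihood.** Relative to $P_0$, the likelihood of the sample is $\prod_k\exp\{\ell_k(\tau_k)\}$, where

$$\ell_k(t)=\sum_{i=1}^n\log(1+t\,\omega_{ik}),\qquad\omega_{ik}=\beta\psi_i\,\frac{X_i^{(k)}-p}{1-p}.$$

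For large $n$ we have $|\omega_{ik}|\le\beta$. Also $\mathbb E_0\omega_{ik}^2=1/\{n(1-p)\}$, and thus $\mathbb E_\tau\omega_{ik}^2=(1+o(1))/n$.

Since $\beta^{-2}/\log N\to\infty$, Chernoff's inequality and a union bound give $\max_k|\sum_i\omega_{ik}^2-1|\le\delta_n$ with probability tending to one, for some deterministic $\delta_n\to0$. Call this event $\mathcal H$. On $\mathcal H$, uniformly in $k$ and $t\in[0,\rho^*\Lambda]$,

$$\ell_k''(t)=-\sum_i\frac{\omega_{ik}^2}{(1+t\omega_{ik})^2}=-1+o(1).\tag{A6}$$

**Step 3: the prior.** Put $T_0=\rho_0\Lambda$, $T_1=\rho^*\Lambda$ and $\rho'=\max(\rho,\rho_0)$. Fix $0<\eta<b(\rho^*-\rho')^2$. Draw the $\tau_k$ independently, with density

$$f(t)=N^{-1-\eta}\exp\{b(T_1-t)^2/2\}\quad\text{on }[T_0,T_1],$$

and the remaining mass at zero. Since $f\le f(T_0)=N^{\gamma-1-\eta}$, the mass at zero tends to one. Moreover,

$$N\int_{T_0}^{T_1}f\le T_1N^{\gamma-\eta}=o(N^\gamma),$$

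$$N\int_{\rho'\Lambda}^{\rho'\Lambda+1}f=N^{b(\rho^*-\rho')^2-\eta+o(1)}\to\infty,$$

$$N\int_{T_1-2\sqrt\Lambda}^{T_1}f\le2\sqrt\Lambda\,N^{-\eta}e^{2b\Lambda}\to0.$$

Thus, with prior probability tending to one, at most $N^\gamma$ coordinates are nonzero and $\rho\Lambda\le\max_k\tau_k\le T_1-2\sqrt\Lambda$. In that case $P_\tau$ belongs to $\mathcal P_n(\gamma,\rho)$, and the event in (5) requires $\tau_{\hat k}>0$. Under the joint law of $\tau$ and the data, we obtain

$$\mathbb P\big[0<\tau_{\hat k}\le T_1-2\sqrt\Lambda\big]\to1.\tag{A7}$$

**Step 4: the posterior.** Condition on data in $\mathcal H$ and on the randomness of the method. This fixes $k=\hat k$ and $\hat C$. The coordinates of $\tau$ remain independent. The posterior of $\tau_k$ is proportional to an atom of weight $1-o(1)$ at zero plus the density $e^{U}$ on $[T_0,T_1]$, where $U=\log f+\ell_k$. By (A6),

$$U''=-(1-b)+o(1).$$

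Let $\bar t$ maximize $U$ on $[T_0,T_1]$. We bound the posterior probability of

$$\mathcal A=\{0<\tau_k\le T_1-2\sqrt\Lambda,\ \ \mathrm{Err}\le z\nu\}$$

in three cases. All remainders are uniform over $\mathcal H$.

*Case 1: $\bar t\le T_0+\sqrt\Lambda$.* Here $U'(\bar t)\le0$, that is, $\ell_k'(\bar t)\le b(T_1-\bar t)$. Expanding $\ell_k(0)=0$ about $\bar t$ gives $\ell_k(\bar t)=\bar t\,\ell_k'(\bar t)+\bar t^2/2+o(\Lambda^2)$. Therefore

$$\begin{aligned}U(\bar t)&\le-(1+\eta)\log N+\tfrac b2(T_1-\bar t)^2+b\bar t(T_1-\bar t)+\tfrac12\bar t^2+o(\Lambda^2)\\&=-(1+\eta)\log N+\tfrac12\{bT_1^2+(1-b)\bar t^2\}+o(\Lambda^2)\\&=-(\eta+o(1))\log N,\end{aligned}$$

where the last line uses (A4). The posterior probability that $\tau_k>0$ is at most $2T_1N^{-\eta+o(1)}=o(1)$.

*Case 2: $\bar t\ge T_1-\sqrt\Lambda$.* Here $U'(\bar t)\ge0$. For $t\in[T_0,T_1-2\sqrt\Lambda]$ and large $n$, concavity gives

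$$U(t+1)-U(t)\ge U'(t+1)\ge(1-b)(\sqrt\Lambda-1)/2.$$

Shifting the variable of integration by one shows that $\int_{T_0}^{T_1-2\sqrt\Lambda}e^U=o(1)\int_{T_0}^{T_1}e^U$. Again $\mathcal A$ has posterior probability $o(1)$.

*Case 3: $T_0+\sqrt\Lambda<\bar t<T_1-\sqrt\Lambda$.* Here $U'(\bar t)=0$, so

$$U(t)-U(\bar t)=-(1-b+o(1))(t-\bar t)^2/2.$$

Both endpoints are at least $\sqrt\Lambda$ away from $\bar t$. By dominated convergence, the posterior given $\tau_k>0$ is within $o(1)$ of $\mathcal N(\bar t,1/(1-b))$ in total variation. Conditioning also on $\tau_{-k}$ leaves this law unchanged. Among intervals of a given length, the centered one has the largest Gaussian probability. By (A5), $\mathcal A$ has posterior probability at most $2\Phi(z\sqrt{1-b})-1+o(1)$.

Averaging over the data and using (A7), we find

$$\mathbb P[\mathrm{Err}\le z\nu]\le2\Phi\big(z\sqrt{1-b}\big)-1+o(1)$$

under the prior. The prior puts mass $1-o(1)$ on $\mathcal P_n(\gamma,\rho)$, so the lemma follows. ∎

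### A2.4 Proof of Corollary 1

**Part (a).** In the family of Step 1, set one uniformly chosen coordinate of $\tau$ to $\rho\Lambda$ and the others to zero. These problems satisfy (i)–(iii), and (5) requires identifying that coordinate. Since $\mathbb E_0\omega_{ik}=0$ and $\beta\Lambda\to0$, the divergence for one observation is

$$\mathrm{KL}(P_\tau\|P_0)=\mathbb E_0\big[(1+\rho\Lambda\omega_{ik})\log(1+\rho\Lambda\omega_{ik})\big]=(1+o(1))\frac{\rho^2\log N}{n}.$$

By Fano's inequality, a rule using $\lceil bn\rceil$ observations succeeds with probability at most

$$\frac{\lceil bn\rceil\,\mathrm{KL}(P_\tau\|P_0)+\log2}{\log N}=b\rho^2+o(1).$$

Thus $\rho\ge b^{-1/2}$, which exceeds $\rho^*$ by (A4).

**Part (b).** Apply (A1) to the full sample, with $t=\sqrt{\log N}$ for a worst-off group and $t+\log N$ for all groups. This shows that the greedy selection has $\theta_{\hat k}\ge\theta^*-(1+o(1))\nu\Lambda$ with probability tending to one. It therefore satisfies (5) for every $\rho>1$. For any $b<1$, apply Lemma A3 with $1<\rho<\rho^*(b,\gamma)$. Then let $b\uparrow1$.

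**Part (c).** Fix $\rho>1$. For each fixed $b$, we have $\rho^*(b,\gamma)<\rho$ for small $\gamma$, and $s_n\le N^\gamma$ eventually. By Theorem 2(a), RCCP attains $(\rho,b)$. The remainder in (6) is uniform in $z$, because the limiting law is continuous. A diagonal argument then shows that RCCP attains $(\rho,0)$ when $b=b_n\to0$ slowly enough. The last claim follows from the argument of part (a) with $b=1$. ∎

## A3 Computational Shortcuts

Algorithm 1 takes $O(nN+N\log N)$ operations and is run once for all test points. One can then check whether $|J_j-W|>2B/n_2$ for every $j\ge2$. If so, $\hat C=\hat C^{\rm eq}(\cdot,\hat A)$, and no leave-one-out computation is needed. For i.i.d. data, the proof of Theorem 1(b) shows that this check succeeds with probability at least $1-\epsilon$. Otherwise, each $\hat k_{y,i}$ is found by updating $N$ averages, at a total cost of $O(LnN)$ per test point.
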